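# Joint Power and Admission Control: Short Equivalence Proofs via a Capped Fixed Point

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider joint power and admission control in a single-antenna interference channel with positive direct gains, noise powers, power budgets, and signal to interference plus noise ratio (SINR) targets. Liu, Dai, and Luo proved that this problem is solved by an ℓ₀-minimization problem in which total power has a positive weight smaller than the reciprocal of the total budget. They also proved that the ℓ₁-relaxation is equivalent to a linear program with reversed SINR constraints. We give short, self-contained proofs of both theorems, the second for every nonnegative weight. The idea is to run constrained power control with an arbitrary allocation as the power cap. A one-line identity then shows that, at the limit, no link exceeds its target and no link's power or power shortfall has grown. Each theorem follows from one further chain of inequalities.

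**Index Terms**

Admission control, fixed point, linear programming, power control, sparse optimization.

## I. Introduction

When interfering links cannot all reach their SINR targets, a network has to decide which links to serve and at what powers. Joint power and admission control asks for as many served links as possible and, subject to that, the least total power. The problem is NP-hard [2], so practical methods rely on reformulations that have tractable relaxations.

The main theorem of Liu, Dai, and Luo [1, Theorem 1] is such a reformulation, as an ℓ₀-minimization problem. Their second theorem [1, Theorem 2] identifies its ℓ₁-relaxation with the linear program (LP) used in their deflation algorithm. The two results share one difficulty. The ℓ₀ and ℓ₁ objectives penalize a link for exceeding its target as well as for missing it. Lowering the power of such a link may push other links above their targets and make the objective worse. In this paper, we deal with this difficulty once, for all links and both objectives.

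### A. Related Work

The proofs in [1] rest on the balancing lemma, which goes back to Aein [3] and is quoted there without proof. For Theorem 1, the lemma is applied to a subsystem with a modified noise vector, and two equivalences are proved through an intermediate problem. For Theorem 2, the links are split by the signs of their residuals. The lemma is then applied repeatedly, with a potential function to measure progress and a counting argument to ensure termination.

Later papers extend these results. An ℓ_s version of Theorem 2 is sketched through the balancing lemma in [4, Theorem 4.2]. It is stated for $0\le s\le1$ in [5, Lemma 1], whose authors describe the proof as similar to that in [1]. Liu, Hong, and Song [6] give another route to the ℓ₀ reformulation as a special case of a sampled model. They merge the two stages into one objective [6, Theorem 1], express it through one-sided violations, and show that supported links are tight at its minimizers [6, Proposition 1]. The two-sided problem is then recovered in the case of one sample. Our comparison with [5], [6] is based on their main texts, not on their appendices or companion reports.

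The iteration we use is the constrained power control of Grandhi, Zander, and Yates [7], and its monotone convergence is the standard argument of Yates [8]. It was used for link removal in [9]. A fixed-point equation of the same form defines the clearing vectors of Eisenberg and Noe [10].

### B. Our Contribution

The two theorems are due to [1], and our contribution is a simpler proof of them. We use *the allocation to be improved* as the cap in constrained power control. The residual at the fixed point is then exactly a positive part, which can be compared directly with the original residual (Lemma 1). This comparison is implicit in [1, Appendix B, (35)], where it is reached by repeated balancing on subsystems. Here it takes one line.

The proofs need no balancing lemma, submatrices, intermediate optimization problem, potential function, or spectral theory. The only analytic facts used are that bounded monotone sequences converge and that continuous functions attain their minima on compact sets. The deflation algorithm and the exact recovery condition of [1] are not treated here.

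### C. Notations

Let $\mathcal K=\{1,\dots,K\}$. The symbols $\mathbf e$ and $\mathbf I$ denote the all-one vector and the identity matrix. Inequalities, minima, absolute values $|\mathbf u|$, positive parts $\mathbf u_+=\max\{\mathbf u,\mathbf 0\}$, and products $\mathbf u\circ\mathbf v$ are taken entrywise. The number of nonzero entries of $\mathbf u$ is $\|\mathbf u\|_0$. A function $h$ is *nondecreasing* if $\mathbf u\le\mathbf v$ implies $h(\mathbf u)\le h(\mathbf v)$. A real-valued $h$ is *strictly increasing* if $\mathbf u\le\mathbf v$ and $\mathbf u\ne\mathbf v$ imply $h(\mathbf u)<h(\mathbf v)$.

## II. Problem Formulation

There are $K$ links. Link $k$ has direct gain $g_{kk}>0$, noise power $\eta_k>0$, target $\gamma_k>0$, and budget $p_k^{\max}>0$. The gain from transmitter $j$ to receiver $k$ is $g_{kj}\ge0$. A power vector $\mathbf p$ *supports* link $k$ if

$$
\mathrm{SINR}_k:=\frac{g_{kk}p_k}{\eta_k+\sum_{j\ne k}g_{kj}p_j}\ge\gamma_k .
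$$

The admission stage is

$$
\max_{\mathbf p,\ \mathcal S\subseteq\mathcal K}\ |\mathcal S|\qquad\text{s.t.}\quad \mathrm{SINR}_k\ge\gamma_k\ \ (k\in\mathcal S),\quad \mathbf 0\le\mathbf p\le\mathbf p^{\max}. \tag{1}
$$

Given an optimal set $\mathcal S_0$, the power stage switches off the other links and solves

$$
\min\ \sum_{k\in\mathcal S_0}p_k\qquad\text{s.t.}\quad \mathrm{SINR}_k\ge\gamma_k,\quad 0\le p_k\le p_k^{\max}\quad(k\in\mathcal S_0). \tag{2}
$$

Following [1], we write $\mathbf p=\mathbf p^{\max}\circ\mathbf q$ and call $\mathbf q$ an *allocation* if $\mathbf 0\le\mathbf q\le\mathbf e$. Its total power is $P(\mathbf q)=(\mathbf p^{\max})^T\mathbf q$. Define $\mathbf c>\mathbf 0$, $\mathbf B=[b_{kj}]\ge\mathbf 0$, and $\mathbf A$ by

$$
c_k=\frac{\gamma_k\eta_k}{g_{kk}p_k^{\max}},\qquad b_{kk}=0,\qquad b_{kj}=\frac{\gamma_kg_{kj}p_j^{\max}}{g_{kk}p_k^{\max}}\ \ (j\ne k),\qquad \mathbf A=\mathbf I-\mathbf B. \tag{3}
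$$

Substitution gives

$$
(\mathbf c-\mathbf A\mathbf q)_k=\frac{\gamma_k\big(\eta_k+\sum_{j\ne k}g_{kj}p_j\big)-g_{kk}p_k}{g_{kk}p_k^{\max}} . \tag{4}
$$

Hence the links supported by $\mathbf q$ correspond exactly to the zero entries of the *shortfall* $(\mathbf c-\mathbf A\mathbf q)_+$.

## III. A Fixed-Point Approach to the Two Equivalences

Both theorems come from the following lemma. It makes no assumption that the targets are feasible.

**Lemma 1 (Capping Lemma):** Let $\mathbf A=\mathbf I-\mathbf B$ with $\mathbf B\ge\mathbf 0$, and let $\mathbf c\ge\mathbf 0$. For every $\mathbf q\ge\mathbf 0$ there is a vector $\mathbf y$ such that

$$
\mathbf 0\le\mathbf y\le\mathbf q\qquad\text{and}\qquad \mathbf 0\le\mathbf c-\mathbf A\mathbf y\le(\mathbf c-\mathbf A\mathbf q)_+ . \tag{5}
$$

The vector $\mathbf y$ is a solution of

$$
\mathbf y=\min\{\mathbf q,\ \mathbf c+\mathbf B\mathbf y\}. \tag{6}
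$$

In words, each link transmits the power it needs, but never more than it did under $\mathbf q$. The proof is in Appendix A.

### A. ℓ₀-Minimization Reformulation

The reformulation proposed in [1] is

$$
\min_{\mathbf x,\,\mathbf q}\ \|\mathbf x\|_0+\alpha P(\mathbf q)\qquad\text{s.t.}\quad\mathbf x=\mathbf A\mathbf q-\mathbf c,\quad\mathbf 0\le\mathbf q\le\mathbf e, \tag{7}
$$

where

$$
0<\alpha<1/P(\mathbf e). \tag{8}
$$

**Theorem 1 ([1, Theorem 1]):** Assume (8). Let $(\mathbf x^*,\mathbf q^*)$ be any optimal solution of (7), and put $\mathcal Z=\{k\in\mathcal K: x_k^*=0\}$. Then (1) has optimal value $M$ if and only if $\|\mathbf x^*\|_0=K-M$. For this $M$, the set $\mathcal Z$ consists of $M$ links, all supported by $\mathbf p^*=\mathbf p^{\max}\circ\mathbf q^*$. Moreover, $P(\mathbf q^*)$ is the least total power among all allocations that support $M$ links.

The proof, in Appendix B, obtains the number of links and the minimality of the power from the same inequality.

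Switching off the links outside $\mathcal Z$ keeps $\mathcal Z$ supported, so minimality forces $p_k^*=0$ for $k\notin\mathcal Z$. Thus $\mathbf p^*$ solves (2) with $\mathcal S_0=\mathcal Z$, and no other optimal set of (1) needs less power.

### B. Linear Programming Relaxation

Replacing the ℓ₀ term in (7) by the ℓ₁ norm and eliminating $\mathbf x$ gives

$$
\min_{\mathbf q}\ f(\mathbf q):=\|\mathbf c-\mathbf A\mathbf q\|_1+\alpha P(\mathbf q)\qquad\text{s.t.}\quad\mathbf 0\le\mathbf q\le\mathbf e. \tag{9}
$$

**Theorem 2 ([1, Theorem 2]):** For every $\alpha\ge0$, problem (9) has the same optimal value and the same optimal solutions as the LP

$$
\min_{\mathbf q}\ \mathbf e^T(\mathbf c-\mathbf A\mathbf q)+\alpha P(\mathbf q)\qquad\text{s.t.}\quad\mathbf c-\mathbf A\mathbf q\ge\mathbf 0,\quad\mathbf 0\le\mathbf q\le\mathbf e. \tag{10}
$$

The proof is in Appendix C. It uses only the monotonicity of the two terms of the objective, which suggests the following extension.

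**Proposition 1:** Let $\varphi$ and $\psi$ be nondecreasing real functions on $\mathbb R_+^K$, at least one of them strictly increasing. Then

$$
F(\mathbf q)=\varphi(|\mathbf c-\mathbf A\mathbf q|)+\psi(\mathbf q)
$$

has the same infimum and the same set of minimizers over all allocations as over the allocations with $\mathbf A\mathbf q\le\mathbf c$.

The proof is in Appendix D. With $\psi=\alpha P$ and $\alpha>0$, the proposition covers the nonnegatively weighted ℓ₁ problem [1, (17)] and the ℓ_s problems of [4, Theorem 4.2] and [5, Lemma 1].

### C. Two Remarks

First, the balancing lemma [1, Lemma 1] is a by-product of the argument. If $\mathbf q\ge\mathbf 0$ and $\mathbf A\mathbf q\ge\mathbf c$, then (5) gives $\mathbf A\mathbf y=\mathbf c$, and so $\mathbf c\le\mathbf y\le\mathbf q$. Now let $\mathbf z\ge\mathbf 0$ satisfy $\mathbf A\mathbf z\ge\mathbf c$. Whenever $\mathbf u\le\mathbf z$, we have $\mathbf c+\mathbf B\mathbf u\le\mathbf c+\mathbf B\mathbf z\le\mathbf z$. Every iterate in Appendix A therefore stays below $\mathbf z$, and so does their limit $\mathbf y$. Consequently, $\mathbf y$ minimizes every positive linear cost over such $\mathbf z$.

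Second, a small instance shows why the lemma adjusts all links together. Take

$$
\mathbf A=\begin{pmatrix}1&0&0\\-1&1&0\\-1&0&1\end{pmatrix},\qquad \mathbf c=0.1\,\mathbf e,\qquad \mathbf q=(0.5,\,0.6,\,0.6)^T .
$$

Here $\mathbf A\mathbf q-\mathbf c=(0.4,0,0)^T$. Lowering only the first link to its target changes this vector to $(0,0.4,0.4)^T$, which doubles both its ℓ₀ and its ℓ₁ norm. In contrast, (6) gives $\mathbf y=(0.1,0.2,0.2)^T$, for which $\mathbf A\mathbf y=\mathbf c$.

## IV. Conclusions

We have reproved the two equivalence theorems of Liu, Dai, and Luo, without additional assumptions, from one property of constrained power control. Using an allocation as the cap removes all excess over the targets and increases neither power nor shortfall. The same property yields the balancing lemma and the weighted and nonconvex variants of the second theorem.

## Appendix A: Proof of Lemma 1

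The map $T(\mathbf u)=\min\{\mathbf q,\mathbf c+\mathbf B\mathbf u\}$ is continuous and nondecreasing, and it sends the box $\mathbf 0\le\mathbf u\le\mathbf q$ into itself. Hence the iterates satisfy $\mathbf 0\le T(\mathbf 0)\le T(T(\mathbf 0))\le\cdots\le\mathbf q$ and converge to a fixed point $\mathbf y$ in this box. Since $\mathbf B\mathbf y\le\mathbf B\mathbf q$,

$$
\mathbf c-\mathbf A\mathbf y=\mathbf c+\mathbf B\mathbf y-\min\{\mathbf q,\mathbf c+\mathbf B\mathbf y\}=(\mathbf c+\mathbf B\mathbf y-\mathbf q)_+\le(\mathbf c+\mathbf B\mathbf q-\mathbf q)_+=(\mathbf c-\mathbf A\mathbf q)_+ .
$$

This also exhibits $\mathbf c-\mathbf A\mathbf y$ as a positive part, so it is nonnegative. ∎

## Appendix B: Proof of Theorem 1

Let $M$ be the optimal value of (1). By (4), $\mathbf q^*$ supports the links in $\mathcal Z$, so $|\mathcal Z|\le M$.

Take any allocation $\mathbf q$ that supports $M$ links, and let $\mathbf y$ be given by Lemma 1. By (5), $\mathbf y$ is an allocation, $P(\mathbf y)\le P(\mathbf q)$, and $\mathbf c-\mathbf A\mathbf y$ vanishes on those $M$ links. Optimality of $(\mathbf x^*,\mathbf q^*)$ gives

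$$
K-|\mathcal Z|+\alpha P(\mathbf q^*)\le\|\mathbf A\mathbf y-\mathbf c\|_0+\alpha P(\mathbf y)\le K-M+\alpha P(\mathbf q).
$$

Together with (8), this yields

$$
0\le M-|\mathcal Z|\le\alpha\big(P(\mathbf q)-P(\mathbf q^*)\big)<1 .
$$

The integer $M-|\mathcal Z|$ is therefore zero, that is, $\|\mathbf x^*\|_0=K-M$. Since $\alpha>0$, the same line gives $P(\mathbf q^*)\le P(\mathbf q)$. ∎

## Appendix C: Proof of Theorem 2

Problem (10) is problem (9) restricted to $\mathbf A\mathbf q\le\mathbf c$, and the continuous function $f$ attains its minimum in (9). It thus suffices to show that every minimizer $\mathbf q$ of (9) satisfies $\mathbf A\mathbf q\le\mathbf c$. With $\mathbf y$ from Lemma 1,

$$
f(\mathbf q)\le f(\mathbf y)\le\|(\mathbf c-\mathbf A\mathbf q)_+\|_1+\alpha P(\mathbf q)=f(\mathbf q)-\|(\mathbf A\mathbf q-\mathbf c)_+\|_1 .
$$

Hence $(\mathbf A\mathbf q-\mathbf c)_+=\mathbf 0$. ∎

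## Appendix D: Proof of Proposition 1

Given an allocation $\mathbf q$, Lemma 1 provides an allocation $\mathbf y\le\mathbf q$ with $\mathbf A\mathbf y\le\mathbf c$ and $|\mathbf c-\mathbf A\mathbf y|\le|\mathbf c-\mathbf A\mathbf q|$. Thus $F(\mathbf y)\le F(\mathbf q)$, and the two infima agree.

If $(\mathbf A\mathbf q)_k>c_k$ for some $k$, then (5) gives $(\mathbf A\mathbf y)_k=c_k$. In that case both $\mathbf y\ne\mathbf q$ and $|\mathbf c-\mathbf A\mathbf y|\ne|\mathbf c-\mathbf A\mathbf q|$, so $F(\mathbf y)<F(\mathbf q)$. Every minimizer over all allocations therefore satisfies $\mathbf A\mathbf q\le\mathbf c$, and the two sets of minimizers agree. ∎
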